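# One More Concept: Bounding the Error of Random Concept Bottlenecks with an Extra Gaussian Draw

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept Bottleneck Models (CBMs) make predictions through a layer of concept scores, yet they can be accurate even when that layer is random. Srivastava, Yan and Weng explained this by proving that $k$ Gaussian concepts on a $d$-dimensional representation reproduce a linear classifier with weights $w$ up to expected square error $\lambda_{\max}(1-k/d)_+\|w\|_2^2$. Their proof uses two matrix factorizations, the law of a random orthogonal factor, and a separate argument for $k\ge d$. A shorter route, known from regression, combines the trace of a random projector with the full rank of a Gaussian matrix. In this note, we prove the full theorem by treating the classifier as one more random concept. The squared distance from this concept to the span of the others is a sum of squared normal variables. Its positivity gives the rank, and its mean gives the error. The proof uses no factorization, projection matrix or trace, and covers all $k$ at once.

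## 1 Introduction

A CBM [2] passes a learned representation through a Concept Bottleneck Layer (CBL) and predicts from the resulting scores. These scores can leak information unrelated to the intended concepts [3], and large random concept sets can compete with carefully chosen ones [4]. The main theorem of Srivastava, Yan and Weng [1, Section 4.1] quantifies this effect for a Gaussian CBL. The available routes to that theorem carry two kinds of overhead:

1. **Overhead #1: Matrix machinery.** The proof in [1] diagonalizes the square root of the covariance and takes a QR factorization of the concept matrix. It then cites a theorem on the law of the orthogonal factor, and handles $k\ge d$ with a pseudoinverse.
2. **Overhead #2: Counting dimensions twice.** The shortest alternative we know uses a calculation of Hastie et al. [5, Section 3.1]. It converts the error into a rank through the trace of a projector. A second argument, left implicit there, is needed to determine that rank.

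Our contributions are as follows:

1. To remove **Overhead #1**, we work only with distances to the span of the concepts. The Gaussian input is the rotation invariance of a single vector.
2. To remove **Overhead #2**, we run the argument that determines the rank for one more concept. This extra step computes the error, so the projector calculation is no longer needed.

| Route | Symmetry used | Additional tools | Full rank |
|---|---|---|---|
| Original proof [1] | Rotations | Eigendecomposition, QR, uniform orthogonal matrices, pseudoinverse | Separate input |
| Via [10] | Rotations | Uniform laws on subspaces and on the sphere | Separate input |
| Via [8, 9] | Signs and permutations | Mean projector and its trace | Separate input |
| Via [5] | Rotations | Projector and its trace | Separate input |
| **This note** | Rotations | None | From the same calculation |

*Table 1: Routes to the bound. Each also uses an elementary reduction from prediction error to Euclidean distance.*

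## 2 Related work

**Random concepts in CBMs.** The bound proved here is due to [1]. So is the reduction in our first step, which matches the means and bounds the covariance by its top eigenvalue. We only shorten that step. Random concepts have since been studied in hierarchical [13] and post-hoc [14] bottleneck models. We know of no other published proof of the bound as stated in [1].

**Random projections.** The isotropic case predates CBMs. Thanei et al. [6, Eq. (17)] and Slawski [7, Proposition 3] obtain the factor $1-k/d$ for compressed least squares. The closest argument to ours is that of Hastie et al. [5], who rotate the target vector onto each coordinate axis and average to get a trace. Our second step is their symmetry observation, stated for distances. Brzyski et al. [8, Appendix H.1] and Yang [9, Section 4.2] compute the mean projector from sign changes and permutations, which also covers some non-Gaussian matrices.

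**Gaussian test vectors.** Trading a fixed vector for a random one is a classical idea, used by Dasgupta and Gupta [10] for the Johnson–Lindenstrauss lemma. They normalize the random vector and freeze the subspace. We do neither, so we never have to identify the law of the subspace. Averaging a quadratic form over a Gaussian vector also underlies randomized trace estimation [12]; see [7, Proposition 2] as well. The chi-squared law of the squared distance from a Gaussian vector to a subspace is standard (e.g. [11, Section 2.2]), and we rederive it below. These ingredients are not ours. Our contribution is to arrange them so that one calculation gives both the rank and the error.

## 3 Method

In this section, we describe the idea behind the proof. A linear final layer can realize exactly those weight vectors that lie in the span of the concept vectors. The error on a classifier $w$ is therefore controlled by the distance from $w$ to that span.

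Gaussian concepts favor no direction, so the expected fraction of $\|w\|_2^2$ that they miss is the same for all $w$. We may measure this fraction on any convenient target, and we choose a fresh Gaussian concept. Its squared length is a sum of $d$ squared normal coordinates. For $k\le d$, exactly $d-k$ of those coordinates are orthogonal to the span, and so the fraction is $(d-k)/d$.

## 4 Analysis of the random CBL

### 4.1 The error bound

We first fix notation. The representation $z\in\mathbb R^d$ is a random vector with mean $\mu$ and covariance $\Sigma$. The CBL is $g(z)=W_cz$, where $W_c\in\mathbb R^{k\times d}$ is drawn independently of $z$. We approximate $f(z)=w^\top z+b$ by $\tilde f(z)=\tilde w^\top g(z)+\tilde b$, and measure the error by

$$
E(k)=\mathbb E_{W_c}\Big[\min_{\tilde w,\tilde b}\ \mathbb E_z\,|f(z)-\tilde f(z)|^2\Big].
$$

We write $t_+=\max(t,0)$.

**Theorem 4.1** (Srivastava, Yan and Weng [1]). *Let $W_c$ have independent standard Gaussian entries, and let $\lambda_{\max}$ be the top eigenvalue of $\Sigma$. For all $k,d\ge1$, $w\in\mathbb R^d$ and $b\in\mathbb R$,*

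$$
E(k)\le\lambda_{\max}\Big(1-\frac kd\Big)_+\|w\|_2^2. \tag{1}
$$

*In particular, $E(k)=0$ whenever $k\ge d$.*

*Remark 4.2.* The statement in [1] assumes that $\Sigma$ is positive definite, which we do not need. Appendix A contains the complete proof, followed by the multi-class version (Corollary A.1) and the sharpness of the bound (Remark A.2).

### 4.2 Can the rank argument be dropped?

Every route in Table 1 uses the fact that $W_c$ has full rank almost surely. This fact is also a consequence of the theorem. Take $\Sigma=I$, let $V$ be the row space of $W_c$, and sum (1) over the standard basis vectors $w=e_1,\dots,e_d$. This gives

$$
\mathbb E[d-\dim V]=\sum_{i=1}^d\mathbb E\operatorname{dist}(e_i,V)^2\le(d-k)_+ .
$$

Since $d-\dim V\ge(d-k)_+$ always, equality holds almost surely.

Any self-contained proof thus establishes full rank, at least implicitly. Written out in full, the route through [5] consists of the reduction, the symmetry step, a proof of full rank, and a projector-and-trace calculation. Our proof keeps the first three parts. In place of the fourth, it takes the mean of a quantity that the rank argument has already produced.

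## 5 Conclusion, limitations and future work

We have proved the random-CBL bound of [1] at full strength by drawing one extra concept. The proof removes all the matrix machinery of the original. The gain over the already short route through [5] is smaller: two dimension counts become one.

One limitation is the reliance on rotation invariance. For non-Gaussian weights, the arguments of [8, 9] apply more widely. Also, like the original theorem, our analysis allows a dense final layer. A natural next question is the corresponding error when only a few concepts may be used per class, as in the experiments of [1].

## References

[1] D. Srivastava, G. Yan and T.-W. Weng. VLG-CBM: Training concept bottleneck models with vision-language guidance. *NeurIPS*, 2024. arXiv:2408.01432.

[2] P. W. Koh et al. Concept bottleneck models. *ICML*, 2020.

[3] A. Mahinpei et al. Promises and pitfalls of black-box concept learning models. Preprint, 2021.

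[4] A. Yan et al. Learning concise and descriptive attributes for visual recognition. *ICCV*, 2023.

[5] T. Hastie, A. Montanari, S. Rosset and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2), 2022. arXiv:1903.08560.

[6] G.-A. Thanei, C. Heinze and N. Meinshausen. Random projections for large-scale regression. arXiv:1701.05325, 2017.

[7] M. Slawski. On principal components regression, random projections, and column subsampling. arXiv:1709.08104, 2017.

[8] D. Brzyski, W. Su and M. Bogdan. Group SLOPE – adaptive selection of groups of predictors. arXiv:1511.09078, 2015.

[9] Y. Yang. When do sketches achieve Gaussian accuracy in randomized SVD? A geometric perspective. arXiv:2611.40805, 2026.

[10] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

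[11] K. Tikhomirov. On the Banach–Mazur distance to cross-polytope. arXiv:1804.08212, 2018.

[12] D. A. Girard. A fast "Monte-Carlo cross-validation" procedure for large least squares problems with noisy data. *Numerische Mathematik*, 56, 1989.

[13] Y. Wang and A. Paschke. Concept flow models: Anchoring concept-based reasoning with hierarchical bottlenecks. arXiv:2606.19489, 2026.

[14] L. Schmalwasser, J. Blunk, N. Penzel, J. Niebling and J. Denzler. On the faithfulness of post-hoc concept bottleneck models. arXiv:2606.30498, 2026.

# Appendix

## A Proof of Theorem 4.1

**Setting.** Let $a_1,\dots,a_k$ be the rows of $W_c$, and let $a_{k+1}\sim N(0,I_d)$ be one more concept, independent of them. Put $V_j=\operatorname{span}(a_1,\dots,a_j)$, with $V_0=\{0\}$, and define

$$
D(x)=\mathbb E_{W_c}\operatorname{dist}(x,V_k)^2,\qquad x\in\mathbb R^d .
$$

The density of $N(0,I_d)$ depends only on the norm. Orthogonal maps therefore preserve this law, and its coordinates in any fixed orthonormal basis are standard normal.

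*Proof.* **First, we bound the error by a distance.** Choose $\tilde w$ so that $W_c^\top\tilde w$ is the point of $V_k$ nearest to $w$. Set $r=w-W_c^\top\tilde w$ and $\tilde b=b+r^\top\mu$. Then $f(z)-\tilde f(z)=r^\top(z-\mu)$, which has mean square $r^\top\Sigma r\le\lambda_{\max}\|r\|_2^2$. Hence

$$
E(k)\le\lambda_{\max}D(w). \tag{A.1}
$$

**Second, we use symmetry.** For any orthogonal $U$, the subspace $UV_k$ has the same law as $V_k$, so $D(Ux)=\mathbb E\operatorname{dist}(Ux,UV_k)^2=D(x)$. Also $D(tx)=t^2D(x)$. Thus $D(x)=c\|x\|_2^2$ for a constant $c$.

**Third, we test on the next concept.** For $0\le j\le k$, fix $a_1,\dots,a_j$ and write $a_{j+1}$ in an orthonormal basis extending one of $V_j$. This shows that

$$
\operatorname{dist}(a_{j+1},V_j)^2\ \text{ is a sum of }\ d-\dim V_j\ \text{ squared standard normals.} \tag{A.2}
$$

Such a sum is almost surely positive unless it is empty, so each concept raises the dimension by one until it reaches $d$. For $j=k$, the sum therefore has $(d-k)_+$ terms almost surely. Taking its mean, and using the independence of $a_{k+1}$ and $W_c$,

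$$
(d-k)_+=\mathbb E\operatorname{dist}(a_{k+1},V_k)^2=\mathbb E\,D(a_{k+1})=c\,\mathbb E\|a_{k+1}\|_2^2=cd .
$$

So $c=(1-k/d)_+$, and (A.1) is the bound (1). ∎

**Corollary A.1.** *Let $f$ have $C$ affine outputs with weight vectors $w_1,\dots,w_C$, and measure the error by $\|f(z)-\tilde f(z)\|_2^2$. Then*

$$
E(k)\le\lambda_{\max}\Big(1-\frac kd\Big)_+\sum_{i=1}^C\|w_i\|_2^2 .
$$

*Proof.* Each output has its own parameters, so the minimum splits into $C$ scalar problems, each bounded by (1). ∎

*Remark A.2.* Let $\lambda_{\min}$ be the smallest eigenvalue of $\Sigma$. For any $(\tilde w,\tilde b)$, the mean square of $f-\tilde f$ is at least its variance, and hence at least $\lambda_{\min}\operatorname{dist}(w,V_k)^2$. The proof computes $D$ exactly, so $E(k)\ge\lambda_{\min}(1-k/d)_+\|w\|_2^2$. In particular, (1) is an equality when $\Sigma$ is a multiple of the identity.
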